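\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{applemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}{\tilde\nabla}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\Lh}{L_{1/2}}
\newcommand{\Lya}{\mathcal V}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{Perturbed Estimate Sequences for Noisy Composite Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly convex composite finite sums whose component gradients are
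observed with noise, and we improve both terms of the accelerated complexity bound
of Kulunchakov and Mairal. (i) Under their assumptions, the optimization term can
be made to depend on the sum of the square roots of the smoothness constants. This
saves a factor of up to $\sqrt n$ and costs nothing in the noise term. (ii) When
the noise is dominated in convex order by a known distribution, its variance can be
replaced by a local complexity of the regularizer at the solution. This holds for
every convex regularizer and uses only its Euclidean proximal operator. (iii) For
Gaussian noise, we match the worst-case noise term for each fixed regularizer, and
we show that the extra logarithm in the local bound cannot be removed by any
algorithm. Our method minimizes randomly perturbed estimate sequences.
\end{abstract}

\section{Introduction}
The subject of this paper is the composite problem
\begin{equation}\label{eq:prob}
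 \min_{x\in\R^p}\Big\{F(x):=f(x)+\psi(x)\Big\}
 \qquad\text{with}\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Each $f_i$ is convex and $L_i$-smooth, their average $f$ is $\mu$-strongly convex,
and $\psi$ is proper, closed and convex. We write $x^*$ for the minimizer,
$F^*=F(x^*)$, and $\Delta=F(x_0)-F^*$ for the gap at an initial point
$x_0\in\dom\psi$.

With exact gradients, variance reduction solves~\eqref{eq:prob} at a linear rate
\citep{svrg,saga}, which can be accelerated \citep{katyusha}. Here, an oracle call
returns only $\tn f_i(x)=\nabla f_i(x)+\zeta$, where $\zeta$ is centered with
variance at most $\ts^2$. This models data augmentation, or noise added for
privacy \citep{smiso}. \citet{km19,km20} gave an accelerated SVRG method for this
setting. Their bound on the number of calls needed for $\E[F(x)-F^*]\le\eps$ is
\begin{equation}\label{eq:km}
 O\bigg(\Big(n+\sqrt{\frac{nL_Q}{\mu}}\Big)\log\frac\Delta\eps\bigg)
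 +O\bigg(\frac{\rho_Q\ts^2}{\mu\eps}\bigg),
\end{equation}
where $Q=(q_i)$ is the sampling distribution, $L_Q=\max_iL_i/(nq_i)$ and
$\rho_Q=1/(n\min_iq_i)\ge1$. Other accelerated methods for noisy finite sums are
due to \citet{rgem}, \citet{varag} and \citet{kmgen}. To our knowledge,
\eqref{eq:km} remains the best bound in the literature for this problem. It treats
all components with a single momentum parameter, and it ignores $\psi$. We remove
both restrictions with one algorithm.

First, under the same assumptions, we obtain the complexity
\begin{equation}\label{eq:first}
 O\bigg(\Big(n+\sqrt{\frac{n\Lh}{\mu}}\Big)\log\Big(2+\frac\Delta\eps\Big)\bigg)
 +O\bigg(\frac{\ts^2}{\mu\eps}\bigg),
 \qquad \Lh:=\Big(\frac1n\sum_{i=1}^n\sqrt{L_i}\Big)^2 .
\end{equation}
For every $Q$ we have $\Lh\le\frac1n\sum_iL_i\le L_Q$, and $L_Q/\Lh$ is of order
at least $n$ when one $\sqrt{L_i}$ dominates the sum. The dependence on $\Lh$ was
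known for \emph{exact} gradients \citep{leverage,jst,wz}, and \citet{wz} show that
it is optimal there up to a logarithmic factor. What is new in~\eqref{eq:first} is
that it is compatible with the optimal noise term.

Second, we go below the term $\ts^2/(\mu\eps)$. Suppose that the noise is dominated
in convex order by a random vector $Z$ of variance $\ts^2$ that we can simulate,
and let $\bar Z_N$ be the mean of $N$ independent copies of $Z$. We obtain the
complexity
\begin{equation}\label{eq:second}
 O\bigg(\Big(n+\sqrt{\frac{n\Lh}{\mu}}\Big)\log\Big(2+\frac\Delta\eps\Big)\bigg)
 +O\bigg(N\log\Big(2+\frac{\ts^2}{\mu\eps N}\Big)\bigg)
\end{equation}
for any $N\ge n+\sqrt{n\Lh/\mu}$ such that
$\E\dist^2(c\bar Z_N,\partial F(x^*))\le\mu\eps/2$, where $c$ is universal. Thus
only the part of the averaged noise that leaves the subdifferential has a cost.
With the smallest such $N$, \eqref{eq:second} is never worse
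than~\eqref{eq:first}, and it can be far better. For the $\ell_1$-norm and
isotropic Gaussian noise, the dimension $p$ in the $1/\eps$ term becomes the number
of nearly active coordinates.

Third, we give two lower bounds for Gaussian noise. For each fixed $\psi$, the worst
case over $f$ of our noise term is optimal up to a universal constant. Moreover, on
some problems every algorithm needs the last logarithm in~\eqref{eq:second}.

Noise terms that depend on the geometry have been obtained before, without the
finite-sum structure. The results of \citet{dr} are asymptotic. Those of
\citet{anw}, \citet{jkt} and \citet{ijll} concern sparse or low-rank solutions and
use a norm chosen for that structure. \citet{ttz} obtain Gaussian-width bounds when
a suitable mirror map is available, and \citet{yy} study global and local risks for
linear objectives. \citet{jp} exploit the Hessian of $f$ in smooth unconstrained
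problems whose noise is Lipschitz in $x$. Their bounds and ours are not comparable.

Our results have limits. We count gradient evaluations, and~\eqref{eq:second},
unlike~\eqref{eq:first}, needs several proximal operations per iteration. We use no
curvature of $f$ beyond $\mu$, and we do not pursue the logarithmic refinements
known for exact gradients \citep{varag,vrada}. The constants are not optimized, and
we report no experiments.

\section{A Framework with Perturbed Surrogates}\label{sec:frame}
This section presents the noise model, the estimate sequence, and the gradient
estimator.

\subsection{Noise and Local Complexity}
For random vectors, $Y\preceq Y'$ means that $\E\varphi(Y)\le\E\varphi(Y')$ for
all convex $\varphi:\R^p\to\R$.

\begin{assumption}[\bf Noise]\label{ass}
We can simulate symmetric, square-integrable random vectors $Z^1,\dots,Z^n$ such
that the noise of a call to $f_i$ splits as $\zeta=\zeta'+\zeta''$ with,
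conditionally on the query and on the whole past,
\[
 \zeta'\preceq Z^i,\qquad \E[\zeta'']=0,\qquad \E\|\zeta''\|^2\le\sigma_0^2 .
\]
\end{assumption}

Let $Z$ have the law of $Z^I$ for an independent uniform index $I$, and set
$\sigma_1^2=\E\|Z\|^2$ and $\ts^2=\sigma_0^2+\sigma_1^2$. The choice $Z^i=0$ is
exactly the bounded-variance model behind~\eqref{eq:km}. For symmetric additive
noise injected by the user, $Z^i$ may be that noise. More generally, if $\zeta$ is
centered and $\mathbb P(|v^\top\zeta|>\varsigma t)\le2e^{-t^2/2}$ for all unit
vectors $v$ and all $t\ge0$, then $\zeta\preceq\mathcal N(0,C\varsigma^2I)$ for a
universal $C$ \citep[Theorem~1.1]{vh}. The law of $\zeta$ may depend on the query,
and every call draws new noise.

We split the objective as $F-F^*=G+H$, where $G=\frac1n\sum_iG_i$ and
\[
 G_i(x)=f_i(x)-f_i(x^*)-\nabla f_i(x^*)^\top(x-x^*),\qquad
 H(x)=\psi(x)-\psi(x^*)+\nabla f(x^*)^\top(x-x^*).
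\]
These functions are convex and nonnegative, and $G(x)\ge\frac\mu2\|x-x^*\|^2$.
With $c=384$, define
\begin{equation}\label{eq:omega}
 \omega(N)=\E\sup_x\Big\{c\,\bar Z_N^\top(x-x^*)-H(x)-\frac\mu2\|x-x^*\|^2\Big\},
 \qquad r(N)=\omega(N)+\frac{8\sigma_0^2}{\mu N}.
\end{equation}
The quantity $\omega$ is an offset complexity in the spirit of \citet{lrs}. Both
$\omega$ and $r$ are non-increasing by Lemma~\ref{lem:cx}. Since
$H(x)\ge z^\top(x-x^*)$ for every $z\in\partial F(x^*)$, and since
$0\in\partial F(x^*)$,
\begin{equation}\label{eq:dist}
 \omega(N)\le\frac1{2\mu}\E\dist^2\big(c\bar Z_N,\partial F(x^*)\big)
 \le\frac{c^2\sigma_1^2}{2\mu N}.
\end{equation}
Such distances to a subdifferential also govern the risk of proximal denoising
\citep{oh}.

\subsection{The Estimate Sequence}
Let $\gamma=\mu/8$. A \emph{surrogate} is a function
$d(x)=\pi\psi(x)+\frac\gamma2\|x-w\|^2$, up to an additive constant, with
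$\pi\in[0,1]$ and the convention $0\cdot\psi=0$. Averaging surrogates amounts to
averaging the pairs $(\pi,w)$. The minimizer after a linear perturbation $\xi$ is
\[
 V_d(\xi)=\argmin_x\{d(x)+\xi^\top x\}=\Prox_{(\pi/\gamma)\psi}[w-\xi/\gamma].
\]
Given integers $N$ and $M$, let $\hat V(d)$ be the average of $V_d(\xi_j)$ over $M$
new independent copies $\xi_j$ of $4\bar Z_N$. Computing it requires no oracle
call. From a gradient estimate $g_k$, we form
$l_k(x)=g_k^\top x+\psi(x)+\frac\gamma2\|x-x_0\|^2$ and perform
\begin{equation}\label{eq:iter}\tag{\textsf P}
 \boxed{\;d_k=(1-\beta-\delta)\,d_{k-1}+\beta\,\tilde d+\delta\,l_k,\qquad
 v_k=\hat V(d_k),\qquad x_k=(1-\tau)x_{k-1}+\tau v_k,\;}
\end{equation}
where $\tilde d$ is an average of older surrogates.

\paragraph{Origin of the ingredients.}
Without $\tilde d$ and without perturbation, \eqref{eq:iter} is an estimate
sequence \citep{nesterov} that keeps $\psi$ intact, as in regularized dual
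averaging \citep{xiao}. Perturbed minimizers come from online learning
\citep{kv,alst}, where \citet{rss} use simulated noise to stand in for future
data. \citet{dbbt} average perturbed minimizers inside an accelerated method. The
pull toward $\tilde d$ resembles the proximal term of gradient sliding
\citep{sliding}.

\subsection{The Gradient Estimator and the Algorithm}
We sample from $Q$ given by
\[
 q_i=\frac1{2n}+\frac{\sqrt{L_i}}{2\sum_j\sqrt{L_j}} .
\]
Component $i$ renews its anchor point every $m_i$ iterations, where $m_i$ is the
largest power of two not exceeding $1/q_i$. An \emph{epoch} consists of
$m=\max_im_i$ iterations. These choices give
\begin{equation}\label{eq:q}
 m\le2n,\qquad \sum_i\frac1{m_i}\le2,\qquad
 \frac{L_im_i}{nq_i}\le4n\Lh,\qquad \frac1n\sum_iL_im_i\le4n\Lh .
\end{equation}
Let $N_0=\lceil n+\sqrt{n\Lh/\mu}\rceil$. A \emph{stage} of size $N\ge N_0$ is
described in Algorithm~\ref{alg}, with
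\[
 \delta=\frac1{64N},\quad \tau=\frac\delta2,\quad \beta=\frac1{16n},\quad
 \theta_i=1-(1-\tau)^{m_i},\quad M=\Big\lceil\frac{9n\Lh}{\mu N}\Big\rceil,\quad
 K=m\Big\lceil\frac{267N}m\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{One stage of iteration~\eqref{eq:iter}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x_0\in\dom\psi$; a surrogate $d_0$; an integer $N\ge N_0$.
\STATE {\bf Initialization:} $\tilde d=d_0$ and $v_0=\hat V(d_0)$.
\FOR{$k=1,\dots,K$}
\STATE For each $i$ such that $m_i$ divides $k-1$, set $\tilde x^i=x_{k-1}$ and
 $z^i=\tn f_i(\tilde x^i)$.
\STATE With the notation $y_k^i=(1-\theta_i)\tilde x^i+\theta_iv_{k-1}$, draw
 $i\sim Q$ and use two new calls to form
 \[ g_k=\frac1{nq_i}\Big(\tn f_i(y_k^i)-\tn f_i(\tilde x^i)\Big)
        +\frac1n\sum_{j=1}^nz^j . \]
\STATE Compute $d_k$, $v_k$ and $x_k$ by~\eqref{eq:iter}.
\STATE If $m$ divides $k$, set $\tilde d=\frac1m\sum_{t=k-m+1}^kd_t$.
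\ENDFOR
\STATE {\bf Output:} $(x_K,d_K)$.
\end{algorithmic}
\end{algorithm}

The extrapolation toward an anchor is that of Katyusha \citep{katyusha}, and one
anchor per component appears in \citet{ssnm} and \citet{wz}. Here all anchors are
snapshots of one sequence $(x_k)$, so they coincide at the start of each epoch.

\paragraph{Cost.}
By~\eqref{eq:q}, a stage makes at most $4K\le1076N$ oracle calls. It uses
$O(N+n\Lh/\mu)$ proximal operations and draws of $\bar Z_N$. If $Z=0$, one proximal
operation per iteration is enough. Components with equal periods share their
anchor, and only the sum of their $z^i$ is needed, so $O(\log(2n))$ vectors are
stored.

\section{Convergence Analysis and Adaptation to the Regularizer}\label{sec:conv}
Section~\ref{sec:stage} analyzes one stage, and Section~\ref{sec:main} chains the
stages. The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Analysis of One Stage}\label{sec:stage}
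Write
\begin{equation}\label{eq:split}
 g_k-\nabla f(x^*)=h_k+s_k+e_k+\bar e_k,\qquad h_k=\frac1n\sum_i\nabla G_i(y_k^i).
\end{equation}
Here $e_k$ is the contribution of the noise in the two new calls, $\bar e_k$ is the
noise in $\frac1n\sum_jz^j$, and $s_k$ is the remaining error, which is due to
sampling and is centered given the past. Assumption~\ref{ass} induces splittings
$e_k=e_k'+e_k''$ and $\bar e_k=\bar e_k'+\bar e_k''$.

The error $\bar e_k$ is reused, so $g_k$ is \emph{biased} given the past. However,
$\bar e_k$ is centered given the past at the start of the epoch, when $\tilde d$ is
already known. This is why $\tilde d$ appears in~\eqref{eq:iter}.

\begin{lemma}[\bf Size of the errors]\label{lem:dom}
Given the past just before the index of iteration $k$ is drawn, $e'_k\preceq4Z$,
$\E[e_k'']=0$ and $\E\|e_k''\|^2\le4\sigma_0^2$. Given the past just before the
first call of the current epoch, $\bar e_k'\preceq4\bar Z_n$, $\E[\bar e_k'']=0$
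and $\E\|\bar e_k''\|^2\le\sigma_0^2/n$.
\end{lemma}

The next lemma is the reason for perturbing the surrogates: a small share of the
simulated noise can be exchanged for the dominated part of the oracle noise at no
cost.

\begin{lemma}[\bf Exchange of noise]\label{lem:swap}
Let $\varphi$ be convex and $(1/\gamma)$-smooth, and let $\xi=4\bar Z_N$. Let
$e=e'+e''$, where $(e',e'')$ is independent of $\xi$, $e'\preceq4\bar Z_b$ and
$\E[e'']=0$. For $0\le\lambda\le\frac b{2(N+b)}$,
\[
 \E\varphi\big((1-\lambda)\xi+\lambda e\big)\le\E\varphi(\xi)
 +\frac{\lambda^2}\gamma\E\|e''\|^2 .
\]
\end{lemma}

\citet{km19} track the quantity $d_k(x^*)-\min d_k$. We use its perturbed version
\[
 \varphi_d(\xi)=\sup_x\big\{d(x^*)-d(x)-\xi^\top(x-x^*)\big\},\qquad
 \Phi_N(d)=\E\varphi_d(4\bar Z_N).
\]
The function $\varphi_d$ is nonnegative, convex and $(1/\gamma)$-smooth. Moreover,
$\Phi_N(d)$ is convex in $d$ and non-increasing in $N$.

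\begin{proposition}[\bf Contraction over a stage]\label{prop:stage}
Let $\Lya_N(x,d)=2G(x)+H(x)+\Phi_N(d)$. Under Assumption~\ref{ass}, the output of
Algorithm~\ref{alg} satisfies
\[
 \E\,\Lya_N(x_K,d_K)\le\tfrac12\Lya_N(x_0,d_0)+r(N).
\]
\end{proposition}

\subsection{Main Result and Consequences}\label{sec:main}
The full method starts from $x_0$ and $d_0=\frac\gamma2\|\cdot-x_0\|^2$. It runs $S$
stages of sizes $N_0\le N_1\le\dots\le N_S$ (the first having size $N_1$), passes
the output pair of each stage to the next, and returns the last point $\hat x$.

\begin{theorem}[\bf Convergence with a local noise term]\label{thm:main}
Under Assumption~\ref{ass}, the method makes at most $1076\sum_{s=1}^SN_s$ oracle
calls, and
\[
 \E[F(\hat x)-F^*]\le2^{-S}\Big(3\Delta+\frac{64\sigma_1^2}{\mu N_1}\Big)
 +\sum_{s=1}^S2^{s-S}\,r(N_s).
\]
\end{theorem}

It remains to choose the sizes. Let $\Delta_0=\Delta+\sigma_1^2/(\mu N_0)$. Our
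first schedule needs no information on $\Delta$, $\sigma_0$, $x^*$ or $\omega$.

\begin{corollary}[\bf Fixed budget]\label{cor:budget}
Let $B\ge N_0$ and $\lambda_j=(j+1)\log_2^2(j+2)$. Choose $S=\lceil B/N_0\rceil$
and $N_{S-j}=\max(N_0,\lceil B/\lambda_j\rceil)$ for $0\le j<S$. The method makes
$O(B)$ calls, and
\[
 \E[F(\hat x)-F^*]\le64\cdot2^{-B/N_0}\Delta_0
 +\sum_{j\ge0}2^{-j}\,r\big(\lceil B/\lambda_j\rceil\big).
\]
The sum is always $O(\ts^2/(\mu B))$. In particular, under bounded variance alone,
the choice $Z^i=0$ gives the complexity~\eqref{eq:first}.
\end{corollary}

The second schedule is tuned to a target accuracy. Together with~\eqref{eq:dist},
it gives~\eqref{eq:second}.

\begin{corollary}[\bf Local complexity]\label{cor:local}
Let $N\ge N_0$ satisfy $r(N)\le\eps/4$. A schedule that depends only on
$N,N_0,\Delta_0,\ts,\mu,\eps$ achieves $\E[F(\hat x)-F^*]\le\eps$ with
\[
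 O\Big(N_0\log\Big(2+\frac\Delta\eps\Big)\Big)
 +O\Big(N\log\Big(2+\frac{\ts^2}{\mu\eps N}\Big)\Big)\quad\text{oracle calls.}
\]
\end{corollary}

The last logarithm is that of the factor gained over $\ts^2/(\mu\eps)$. The gain
can be large. If $\sigma_0=0$, $Z$ is Gaussian and $0$ lies in the interior of
$\partial F(x^*)$, then $r(N)$ decays exponentially by~\eqref{eq:dist}. For a fixed
problem of this kind, the complexity is $O(\log^2(1/\eps))$. If
$\psi(x)=\frac12x^\top Ax$, then
$\omega(N)=\frac{c^2}{2N}\E[Z^\top(A+\mu I)^{-1}Z]$. The $\ell_1$-norm gives a
further example.

\begin{corollary}[\bf Sparse solutions]\label{cor:l1}
Let $p\ge2$, $\psi=\lambda\|\cdot\|_1$, $Z^i\sim\mathcal N(0,\varsigma^2I)$ and
$\sigma_0=0$. Fix $\alpha\in(0,\lambda]$ and let $s$ be the number of coordinates
with $|\nabla_jf(x^*)|>\lambda-\alpha$. A suitable schedule achieves expected
accuracy $\eps$ with
\[
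 O\Big(N_0\log\Big(2+\frac{\Delta_0}\eps\Big)
 +\frac{\varsigma^2\log^2p}{\alpha^2}\Big)
 +O\Big(\frac{(s+1)\varsigma^2}{\mu\eps}\Big)\quad\text{oracle calls.}
\]
\end{corollary}

When the noise is $\mathcal N(0,\varsigma^2I)$, the noise term of~\eqref{eq:km} is
at least $p\varsigma^2/(\mu\eps)$.

\section{Lower Bounds}\label{sec:lower}
In this section, the noises are independent $\mathcal N(0,\Sigma)$ vectors, $Z^i$
has the same law, and $\sigma_0=0$. Algorithms may be adaptive and randomized, and
they may query any point of $\R^p$.

Let $\phi$ be the convex conjugate of $\psi+\frac\mu2\|\cdot\|^2$, and let
$W_a(t)=\E\phi(a+tZ)-\phi(a)$. Expanding~\eqref{eq:omega} gives
\[
 \omega(N)=W_a(c/\sqrt N)\qquad\text{for}\qquad a=\mu x^*-\nabla f(x^*).
\]
Let $\bar N_\eps$ be the smallest $N\ge1$ with $\sup_aW_a(1/\sqrt N)\le\eps$. It
depends only on $\psi$, $\mu$, $\Sigma$ and $\eps$.

\begin{theorem}[\bf Optimality for each regularizer]\label{thm:lb1}
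Fix $\psi,\mu,\Sigma$ and $n$.
\begin{enumerate}
\item[(a)] Let $a_0\in\R^p$, $a\sim\mathcal N(a_0,\Sigma/T)$, and
 $f_i(x)=\frac\mu2\|x\|^2-a^\top x$ for all $i$. Any algorithm with at most $T$
 calls has expected gap at least $W_{a_0}(1/(4\sqrt T))$. Hence expected accuracy
 $\eps$ for all $a$ requires $T\ge\bar N_\eps/16$.
\item[(b)] For every problem~\eqref{eq:prob}, Corollary~\ref{cor:budget} achieves
 expected accuracy $\eps$ with $B=O(N_0\log(2+\Delta_0/\eps)+\bar N_\eps)$.
\end{enumerate}
\end{theorem}

Part (a) is a standard Bayesian argument, and it is the analogue for regularizers
of the Gaussian-width risk of linear objectives \citep{yy}. It bounds an average
over nearby problems, not the risk of a single problem. Part (b) shows that, apart
from the optimization term, ill-conditioned finite sums are no harder in the worst
case than these quadratics. The \emph{local} bound behaves differently.

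\begin{theorem}[\bf The logarithm is necessary]\label{thm:lb2}
For every large integer $J$, there are $\eps>0$, an integer $N$, and a finite family
of problems with $n=1$, $\Sigma=I$ and common $\psi,\mu,L_1,x_0$, all of which
satisfy
\[
 N\ge N_0,\qquad r(N)\le\frac\eps4,\qquad N_0\log\Big(2+\frac\Delta\eps\Big)\le N,
 \qquad \log\Big(2+\frac{\ts^2}{\mu\eps N}\Big)=\Theta(J).
\]
Any algorithm with at most $T$ calls that has expected gap at most $\eps$ on each of
them satisfies $T=\Omega(JN)$.
\end{theorem}

Corollary~\ref{cor:local} is therefore tight on this family. We do not know whether
the local term can be attained without a known dominating distribution.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2014)]{alst} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
\bibitem[Agarwal et~al.(2012)]{anw} A.~Agarwal, S.~Negahban, and M.~J. Wainwright. Stochastic optimization and sparse statistical recovery: An optimal algorithm for high dimensions. arXiv:1207.4421, 2012.
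\bibitem[Agarwal et~al.(2020)]{leverage} N.~Agarwal, S.~Kakade, R.~Kidambi, Y.~T. Lee, P.~Netrapalli, and A.~Sidford. Leverage score sampling for faster accelerated regression and ERM. \emph{ALT}, 2020.
\bibitem[Allen-Zhu(2017)]{katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem[Bietti and Mairal(2017)]{smiso} A.~Bietti and J.~Mairal. Stochastic optimization with variance reduction for infinite datasets with finite-sum structure. \emph{NIPS}, 2017.
\bibitem[Defazio et~al.(2014)]{saga} A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. \emph{NIPS}, 2014.
\bibitem[Dubois-Taine et~al.(2022)]{dbbt} B.~Dubois-Taine, F.~Bach, Q.~Berthet, and A.~Taylor. Fast stochastic composite minimization and an accelerated Frank--Wolfe algorithm under parallelization. \emph{NeurIPS}, 2022.
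\bibitem[Duchi and Ruan(2021)]{dr} J.~Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Annals of Statistics}, 2021.
\bibitem[Ilandarideva et~al.(2023)]{ijll} S.~Ilandarideva, A.~Juditsky, G.~Lan, and T.~Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497, 2023.
\bibitem[Jiang and Pananjady(2026)]{jp} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
\bibitem[Jin et~al.(2022)]{jst} Y.~Jin, A.~Sidford, and K.~Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. \emph{COLT}, 2022.
\bibitem[Johnson and Zhang(2013)]{svrg} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem[Juditsky et~al.(2020)]{jkt} A.~Juditsky, A.~Kulunchakov, and H.~Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365, 2020.
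\bibitem[Kalai and Vempala(2005)]{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 2005.
\bibitem[Kulunchakov and Mairal(2019a)]{km19} A.~Kulunchakov and J.~Mairal. Estimate sequences for variance-reduced stochastic composite optimization. \emph{ICML}, 2019. arXiv:1905.02374.
\bibitem[Kulunchakov and Mairal(2019b)]{kmgen} A.~Kulunchakov and J.~Mairal. A generic acceleration framework for stochastic composite optimization. \emph{NeurIPS}, 2019.
\bibitem[Kulunchakov and Mairal(2020)]{km20} A.~Kulunchakov and J.~Mairal. Estimate sequences for stochastic composite optimization: Variance reduction, acceleration, and robustness to noise. \emph{JMLR}, 2020.
\bibitem[Lan(2016)]{sliding} G.~Lan. Gradient sliding for composite optimization. \emph{Mathematical Programming}, 2016.
\bibitem[Lan et~al.(2019)]{varag} G.~Lan, Z.~Li, and Y.~Zhou. A unified variance-reduced accelerated gradient method for convex optimization. \emph{NeurIPS}, 2019.
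\bibitem[Lan and Zhou(2018)]{rgem} G.~Lan and Y.~Zhou. Random gradient extrapolation for distributed and stochastic optimization. \emph{SIAM Journal on Optimization}, 2018.
\bibitem[Liang et~al.(2015)]{lrs} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Nesterov(2004)]{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Oymak and Hassibi(2016)]{oh} S.~Oymak and B.~Hassibi. Sharp MSE bounds for proximal denoising. \emph{Foundations of Computational Mathematics}, 2016.
\bibitem[Rakhlin et~al.(2012)]{rss} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. \emph{NIPS}, 2012.
\bibitem[Song et~al.(2020)]{vrada} C.~Song, Y.~Jiang, and Y.~Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. \emph{NeurIPS}, 2020.
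\bibitem[Talwar et~al.(2014)]{ttz} K.~Talwar, A.~Thakurta, and L.~Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.
\bibitem[van Handel(2025)]{vh} R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.
\bibitem[Wang and Zhang(2022)]{wz} N.~Wang and S.~Zhang. A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers. arXiv:2208.06524, 2022.
\bibitem[Xiao(2010)]{xiao} L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{JMLR}, 2010.
\bibitem[Yang and Yuan(2026)]{yy} H.~Yang and M.~Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
\bibitem[Zhou et~al.(2019)]{ssnm} K.~Zhou, Q.~Ding, F.~Shang, J.~Cheng, D.~Li, and Z.-Q. Luo. Direct acceleration of SAGA using sampled negative momentum. \emph{AISTATS}, 2019.
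\end{thebibliography}

\appendix
\section{Auxiliary Results}

\begin{applemma}[\bf Convex order]\label{lem:cx}
(i) If $Y$ is centered and $t\ge1$, then $Y\preceq tY$.
(ii) $\bar Z_{N+1}\preceq\bar Z_N$.
(iii) If $Z^1,\dots,Z^n$ are independent, then $\frac1n\sum_iZ^i\preceq2\bar Z_n$.
\end{applemma}
\begin{proof}
(i) For convex $\varphi$, the map $t\mapsto\E\varphi(tY)$ is convex, and it is
minimal at $0$ by Jensen's inequality.
(ii) The mean of $N+1$ copies is the average of the $N+1$ leave-one-out means.
(iii) Draw independent uniform indices $I_1,\dots,I_n$. Let $Y_j=Z^{I_j}$ if the
value $I_j$ appears for the first time, and let $Y_j$ be a new independent draw from
the law of $Z^{I_j}$ otherwise. The $Y_j$ are independent copies of $Z$, and
$\E[\sum_jY_j\mid Z^1,\dots,Z^n]=t\sum_iZ^i$ with $t=1-(1-1/n)^n\ge\frac12$.
Conclude by Jensen's inequality and (i).
\end{proof}

\begin{applemma}[\bf Gaussian tails]\label{lem:tail}
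If $g\sim\mathcal N(0,1)$, $a\ge0$ and $k\in\{1,2\}$, then
$\E(|g|-a)_+^k\le e^{-a^2/2}$.
\end{applemma}
\begin{proof}
For $t\ge0$, the density at $a+t$ is at most $e^{-a^2/2}$ times the density at $t$,
and $\E|g|^k\le1$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:dom}}
The noises of distinct calls are martingale differences, and $nq_i\ge\frac12$. This
gives $\E\|e_k''\|^2\le\sum_i2\sigma_0^2/(n^2q_i)\le4\sigma_0^2$.

Let $\varphi$ be convex. All vectors considered are centered, so after subtracting an
affine function we may assume that $\varphi\ge0=\varphi(0)$. Given the index $i$, we
have $e_k'=(\zeta_1'-\zeta_2')/(nq_i)$, which is the midpoint of $2\zeta_1'/(nq_i)$
and $-2\zeta_2'/(nq_i)$. By Assumption~\ref{ass}, the symmetry of $Z^i$, and the
inequality $\varphi(ty)\le t\varphi(y)$ for $t=1/(2nq_i)\le1$,
\[
 \E\varphi(e_k')\le\sum_iq_i\,\E\varphi\Big(\frac{2Z^i}{nq_i}\Big)
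 \le\frac1{2n}\sum_i\E\varphi(4Z^i)\le\E\varphi(4Z).
\]

Every $m_i$ divides $m$. Hence the current $z^1,\dots,z^n$ come from $n$ calls of the
current epoch, one per component, at deterministic positions in the sequence of
calls. This gives the claims on $\bar e_k''$. Now replace the $n$ noises $\zeta'$ by
independent vectors $Z^i$, one at a time, starting from the most recent. By
Assumption~\ref{ass}, no replacement decreases the expectation of a convex function
of their sum. Thus $\bar e_k'\preceq\frac1n\sum_iZ^i\preceq4\bar Z_n$ by
Lemma~\ref{lem:cx}. \qed

\subsection{Proof of Lemma~\ref{lem:swap}}
The vector $(1-\lambda)\xi+\lambda e$ is the midpoint of $\xi+2\lambda e''$ and
$(1-2\lambda)\xi+2\lambda e'$. Smoothness and independence give
\[
 \E\varphi(\xi+2\lambda e'')\le\E\varphi(\xi)+2\lambda^2\E\|e''\|^2/\gamma .
\]
Let $\xi'$ be a copy of $4\bar Z_b$ independent of $\xi$, and let
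$\Gamma(t)=\E\varphi((1-t)\xi+t\xi')$. Then
$\E\varphi((1-2\lambda)\xi+2\lambda e')\le\Gamma(2\lambda)$. The function $\Gamma$ is
convex, and $\Gamma(\frac b{N+b})=\E\varphi(4\bar Z_{N+b})\le\Gamma(0)$ by
Lemma~\ref{lem:cx}. Hence $\Gamma(2\lambda)\le\Gamma(0)=\E\varphi(\xi)$. Averaging the
two bounds proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:stage}}
We condition on the past at the start of the stage. Let $\xi$ be a copy of
$4\bar Z_N$ that is independent of the whole run. It is used only in the analysis.
Set
\[
 X_k=V_{d_k}(\xi),\qquad u_k=X_k-x^*,\qquad U_k=\E\|u_k\|^2,\qquad
 R_k=\E\|X_k-X_{k-1}\|^2 .
\]
Let $\tilde d_k$ be the value of $\tilde d$ used at iteration $k$, and write
$P_k=\E\Phi_N(d_k)$ and $\tilde P_k=\E\Phi_N(\tilde d_k)$.

The gradients and the proximal operators are Lipschitz, so all vectors are square
integrable by induction. For $k\ge1$, the weight of $\psi$ in $d_k$ is positive, so
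$X_k,v_k,x_k\in\dom\psi$. The pointwise inequalities of Step~1 also show that
$H(X_k)$ is integrable. The two halves of the proof are linked by
\[
 C_k=\E[h_k^\top u_k]+\frac12\E H(X_k)+\mu NR_k+\frac\mu{64}U_k
 -\frac{\E\|s_k\|^2}{4\mu N}.
\]

\paragraph{Step 1: one update of the surrogate.} We claim that
\begin{equation}\label{eq:dual}
 P_k-(1-\beta-\delta)P_{k-1}-\beta\tilde P_k
 \le\delta\Big(-C_k+\frac14G(x_0)+\frac12r(N)\Big).
\end{equation}
Let $\Lambda(d)=d(x^*)-d(X_k)-\xi^\top u_k$. Since $X_k$ attains the supremum that
defines $\varphi_{d_k}(\xi)$,
\begin{equation}\label{eq:four}
 \varphi_{d_k}(\xi)=\big(\tfrac34-\beta-\delta\big)\Lambda(d_{k-1})
 +\tfrac14\Lambda(d_{k-1})+\beta\Lambda(\tilde d_k)+\delta\Lambda(l_k).
\end{equation}
The first coefficient is at least $\frac12$, and strong convexity gives
\[
 \Lambda(d_{k-1})\le\varphi_{d_{k-1}}(\xi)-\frac\gamma2\|X_k-X_{k-1}\|^2 .
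\]
For the last term, we use~\eqref{eq:split} together with
$\|X_k-x_0\|^2\ge\frac12\|u_k\|^2-\|x_0-x^*\|^2$ and
$\gamma\|x_0-x^*\|^2\le\frac14G(x_0)$. This yields
\[
 \Lambda(l_k)\le-(h_k+s_k+e_k+\bar e_k+\xi)^\top u_k-H(X_k)
 -\frac\mu{32}\|u_k\|^2+\frac14G(x_0).
\]
We attach $e_k$ and $\bar e_k$ to the two middle terms of~\eqref{eq:four}. With
$\lambda=4\delta$ and $\bar\lambda=\delta/\beta$, the definition of $\varphi_d$ gives,
pointwise,
\begin{align*}
 \tfrac14\Lambda(d_{k-1})-\delta e_k^\top u_k
 &\le\tfrac14\varphi_{d_{k-1}}\big((1-\lambda)\xi+\lambda e_k\big)-\delta\xi^\top u_k,\\
 \beta\Lambda(\tilde d_k)-\delta\bar e_k^\top u_k
 &\le\beta\varphi_{\tilde d_k}\big((1-\bar\lambda)\xi+\bar\lambda\bar e_k\big)
 -\delta\xi^\top u_k .
\end{align*}
Since $N\ge n$, we have $\lambda=\frac1{16N}\le\frac1{2(N+1)}$ and
$\bar\lambda=\frac n{4N}\le\frac n{2(N+n)}$. The surrogates $d_{k-1}$ and $\tilde d_k$
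are determined by the two respective pasts in Lemma~\ref{lem:dom}. So
Lemma~\ref{lem:swap} applies conditionally, with $b=1$ and with $b=n$. The first terms
on the right-hand sides therefore have expectations at most
$\frac14P_{k-1}+16\delta^2\sigma_0^2/\gamma$ and
$\beta\tilde P_k+16\delta^2\sigma_0^2/\gamma$.

Note that $\gamma/(4\delta)=2\mu N$ and $32\delta/\gamma=4/(\mu N)$. Collecting terms,
the left side of~\eqref{eq:dual}, divided by $\delta$, is at most
\[
 -2\mu NR_k-\E[(h_k+s_k+3\xi)^\top u_k]-\E H(X_k)-\frac\mu{32}U_k
 +\frac14G(x_0)+\frac{4\sigma_0^2}{\mu N}.
\]
The error $s_k$ is centered given the past and $\xi$, so
\[
 -\E[s_k^\top u_k]=-\E[s_k^\top(X_k-X_{k-1})]\le\mu NR_k+\frac{\E\|s_k\|^2}{4\mu N}.
\]
Finally, $H\ge0$ and $-96\xi$ has the law of $c\bar Z_N$, so
\[
 \E\Big[-3\xi^\top u_k-\frac12H(X_k)-\frac\mu{64}\|u_k\|^2\Big]
 \le\frac1{32}\E\Big[-96\xi^\top u_k-H(X_k)-\frac\mu2\|u_k\|^2\Big]
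 \le\frac{\omega(N)}{32}.
\]
The last three displays prove~\eqref{eq:dual}.

\paragraph{Step 2: the objective.} Let $A_k=(1-\tau)^{-k}$ and
$a_k=A_k-A_{k-1}=\tau A_k$, so that $A_kx_k=A_{k-1}x_{k-1}+a_kv_k$. We claim that
\begin{equation}\label{eq:primal}
 A_K\,\E\Big[G(x_K)+\frac12H(x_K)\Big]\le G(x_0)+\frac12H(x_0)+\sum_{k=1}^Ka_kC_k .
\end{equation}
Fix $i$ and a block of iterations $t<k\le t+m_i$, where $m_i$ divides $t$. On this
block $\tilde x^i=x_t$. Define
\[
 D_k^i=G_i(x_t)-G_i(y_k^i)-\nabla G_i(y_k^i)^\top(x_t-y_k^i)\ge0,\qquad
 x_k^i=(1-\theta_i)x_t+\theta_iv_k .
\]
The linearization of $G_i$ at $y_k^i$ equals $G_i(x_t)-D_k^i$ at $x_t$, and it is
nonpositive at $x^*$. Since $x_k^i-y_k^i=\theta_i(v_k-v_{k-1})$, smoothness gives
\[
 G_i(x_k^i)\le(1-\theta_i)\big(G_i(x_t)-D_k^i\big)
 +\theta_i\nabla G_i(y_k^i)^\top(v_k-x^*)+\frac{L_i\theta_i^2}2\|v_k-v_{k-1}\|^2 .
\]
With sums taken over the block, we have
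\[
 \sum_k\frac{a_k}{\theta_i}=A_{t+m_i},\qquad (1-\theta_i)A_{t+m_i}=A_t,\qquad
 \sum_k\frac{a_k}{\theta_i}\,x_k^i=A_{t+m_i}x_{t+m_i}.
\]
Multiply the smoothness inequality by $a_k/\theta_i$, sum over the block, and use the
convexity of $G_i$. Then sum over the blocks, which tile $\{1,\dots,K\}$, and average
over $i$. We obtain
\begin{equation}\label{eq:blocks}
 A_KG(x_K)\le G(x_0)+\sum_{k=1}^Ka_k\Big[h_k^\top(v_k-x^*)
 -\frac1n\sum_i\frac{1-\theta_i}{\theta_i}D_k^i
 +\frac1{2n}\sum_iL_i\theta_i\,\|v_k-v_{k-1}\|^2\Big].
\end{equation}
We bound the expectations of the three terms in the bracket.

Given the run up to and including $g_k$, the vectors $v_k$ and $X_k$ have the same
mean, which we call $\bar v_k$. Hence $\E[h_k^\top(v_k-x^*)]=\E[h_k^\top u_k]$.

Next, $\|\nabla f_i(y_k^i)-\nabla f_i(\tilde x^i)\|^2\le2L_iD_k^i$ by convexity and
smoothness \citep[Theorem~2.1.5]{nesterov}. We also have $n\Lh\le\mu N^2$ and
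$\theta_i\le\tau m_i\le\frac12$, so that $(1-\theta_i)/\theta_i\ge64N/m_i$.
With~\eqref{eq:q},
\[
 \frac{\E\|s_k\|^2}{4\mu N}\le\frac1n\sum_i\frac{L_i}{2\mu Nnq_i}\E D_k^i
 \le\frac1n\sum_i\frac{2N}{m_i}\E D_k^i
 \le\frac1n\sum_i\frac{1-\theta_i}{\theta_i}\E D_k^i .
\]

For the third term, we have $\E\|v_k-\bar v_k\|^2\le U_k/M$,
$\E\|\bar v_k-\bar v_{k-1}\|^2\le R_k$ and $U_{k-1}\le2U_k+2R_k$. Therefore
\[
 \E\|v_k-v_{k-1}\|^2\le3\Big(\frac{U_k}M+R_k+\frac{U_{k-1}}M\Big)
 \le9R_k+\frac{9U_k}M .
\]
By~\eqref{eq:q}, $\frac1{2n}\sum_iL_i\theta_i\le2\tau n\Lh$. By the choice of $\tau$ and
$M$, the third term has expectation at most
$18\tau n\Lh(R_k+U_k/M)\le\mu NR_k+\frac\mu{64}U_k$.

Convexity also gives $A_KH(x_K)\le H(x_0)+\sum_ka_kH(v_k)$ and
$\E H(v_k)\le\E H(X_k)$. Adding half of this bound to the expectation
of~\eqref{eq:blocks} proves~\eqref{eq:primal}.

\paragraph{Step 3: summation.} We claim that
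\begin{equation}\label{eq:tele}
 \sum_{k=1}^KA_k\big(P_k-(1-\beta-\delta)P_{k-1}-\beta\tilde P_k\big)\ge A_KP_K-2P_0 .
\end{equation}
In the first epoch, $\tilde P_k=P_0$. In later epochs, $\tilde P_k$ is at most the mean
of $P_t$ over the previous epoch, by convexity of $\Phi_N$. Substitute these bounds
and note that $(1-\tau)^{-2m}\le1+8n\tau\le2$. For $1\le t<K$, the coefficient of
$P_t\ge0$ is then at least
\[
 A_t-(1-\beta-\delta)A_{t+1}-\beta A_{t+2m}
 \ge A_{t+1}\big(\delta-\tau-8n\tau\beta\big)\ge0 .
\]
The coefficient of $P_K$ is $A_K$, and that of $P_0$ is at least $-1-\beta mA_m\ge-2$.
This proves~\eqref{eq:tele}.

Multiply~\eqref{eq:dual} by $A_k$ and sum over $k$, using $\delta A_k=2a_k$ and
$\sum_ka_k\le A_K$. Add twice~\eqref{eq:primal}. The terms $C_k$ cancel, and
\[
 \E\,\Lya_N(x_K,d_K)\le\frac2{A_K}\Lya_N(x_0,d_0)+\frac12G(x_0)+r(N).
\]
The result follows from $A_K\ge e^{267/128}\ge8$ and
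$G(x_0)\le\frac12\Lya_N(x_0,d_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The number of calls was counted in Section~\ref{sec:frame}. For the initial
surrogate, a direct computation gives
\[
 \Phi_{N_1}(d_0)=\frac\gamma2\|x_0-x^*\|^2+\frac{\E\|4\bar Z_{N_1}\|^2}{2\gamma}
 \le\frac\Delta8+\frac{64\sigma_1^2}{\mu N_1}.
\]
Hence $\Lya_{N_1}(x_0,d_0)\le3\Delta+64\sigma_1^2/(\mu N_1)$. Since
$\Lya_{N_{s+1}}\le\Lya_{N_s}$, we may iterate Proposition~\ref{prop:stage}. We conclude
with $F(x)-F^*\le\Lya_N(x,d)$. \qed

\subsection{Proofs of the Corollaries}
In Theorem~\ref{thm:main}, the first term is at most $64\cdot2^{-S}\Delta_0$.
By~\eqref{eq:dist}, we always have $r(N)\le2^{17}\ts^2/(\mu N)$.

\paragraph{Corollary~\ref{cor:budget}.}
Since $\sum_j1/\lambda_j<\infty$, we have
$\sum_sN_s\le S(N_0+1)+B\sum_j1/\lambda_j=O(B)$. The error bound follows from the
monotonicity of $r$, and the estimate of the sum follows from
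$\sum_j2^{-j}\lambda_j<\infty$. If $Z^i=0$, then $\Delta_0=\Delta$, which
gives~\eqref{eq:first}. \qed

\paragraph{Corollary~\ref{cor:local}.}
Let $a=\ts^2/(\mu\eps)$ and choose
\[
 S=\Big\lceil\log_2\Big(2+\frac{256\Delta_0}\eps\Big)\Big\rceil,\quad
 J=\Big\lceil\log_2\Big(2+\frac aN\Big)\Big\rceil+21,\quad
 N_{S-j}=\max\big(N_0,\lceil2^{-(j-J)_+/2}N\rceil\big).
\]
The initial term is at most $\eps/4$, and the stages with $j\le J$ contribute at most
$2r(N)\le\eps/2$. The other stages contribute at most
$2^{17-J}(a\eps/N)\sum_{l\ge1}2^{-l/2}\le\eps/4$. The cost is $O(NJ+N_0S)$. Finally,
$S=O(\log(2+\Delta/\eps)+\log(2+a/N_0))$, and $t\mapsto t\log(2+a/t)$ is increasing.
\qed

\paragraph{Corollary~\ref{cor:l1}.}
The set $\partial F(x^*)$ is a product of intervals that contain $0$. If
$|\nabla_jf(x^*)|\le\lambda-\alpha$, then $x_j^*=0$ and the $j$-th interval contains
$[-\alpha,\alpha]$. By~\eqref{eq:dist} and Lemma~\ref{lem:tail},
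\[
 r(N)\le\frac{c^2\varsigma^2}{2\mu N}\Big(s+p\,e^{-N\alpha^2/(2c^2\varsigma^2)}\Big)
 \le\frac{c^2\varsigma^2(s+1)}{2\mu N}
 \qquad\text{for }N\ge N':=\frac{2c^2\varsigma^2\log p}{\alpha^2}.
\]
Let $N''=8c^2\varsigma^2(s+1)/(\mu\eps)$, take $S$ as in the previous proof, and set
\[
 N_{S-j}=\big\lceil\max\big(N_0,\ 2^{-j/2}N'',\ N'\,\mathbf 1_{j\le2\log_2p}\big)\big\rceil .
\]
The stages with $j\le2\log_2p$ contribute at most
$\frac\eps{16}\sum_{j\ge0}2^{-j/2}\le\eps/4$. For the others we use
$r(N)\le c^2p\varsigma^2/(2\mu N)$, and they contribute at most
$\frac{p\eps}{16}\sum_{j>2\log_2p}2^{-j/2}\le\eps/4$. The cost is
$O(N_0S+N''+N'\log p)$. \qed

\subsection{Proof of Theorem~\ref{thm:lb1}}
Each $W_a$ is convex and nondecreasing on $[0,\infty)$, with $W_a(0)=0$.

(a) The calls reveal at most $T$ independent observations of $a$, each with Gaussian
error of covariance $\Sigma$. Give all $T$ of them to the algorithm. The posterior
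mean $\hat a$ has law $\mathcal N(a_0,\Sigma/(2T))$. Conditionally on the observations
and on the randomness of the algorithm, $F(\hat x)$ has mean
$\psi(\hat x)+\frac\mu2\|\hat x\|^2-\hat a^\top\hat x\ge-\phi(\hat a)$. Since
$F^*=-\phi(a)$,
\[
 \E[F(\hat x)-F^*]\ge W_{a_0}\Big(\frac1{\sqrt T}\Big)-W_{a_0}\Big(\frac1{\sqrt{2T}}\Big)
 \ge\Big(1-\frac1{\sqrt2}\Big)W_{a_0}\Big(\frac1{\sqrt T}\Big)
 \ge W_{a_0}\Big(\frac1{4\sqrt T}\Big).
\]
The last two steps use convexity. If the left side is at most $\eps$ for every $a_0$,
then $16T\ge\bar N_\eps$.

(b) Let $\bar W=\sup_aW_a$. For an integer $k\ge1$, the vector $\sqrt k\,Z$ has the law
of a sum of $k$ independent copies of $Z$. Adding these copies one at a time shows
that $\bar W(\sqrt k\,t)\le k\bar W(t)$. With $C=\sum_j2^{-j}\lceil\lambda_j\rceil$, the
sum in Corollary~\ref{cor:budget} is thus at most
$C\bar W(c/\sqrt B)\le\frac12\bar W(2Cc/\sqrt B)$. This is at most $\eps/2$ once
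$B\ge(2Cc)^2\bar N_\eps$. The other term is at most $\eps/2$ once
$B\ge N_0\log_2(2+128\Delta_0/\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:lb2}}
We hide one vertex in each of $J$ simplices. A chain of the kind used in classical
lower bounds \citep{nesterov} forces the algorithm to find them one after another.

\paragraph{The family.} Let
\[
 N=8^J,\qquad P=N^8,\qquad p=JP,\qquad \rho_j=8^{-j},\qquad
 \mu=16c\sqrt{\frac{\log P}N},\qquad \eps=\frac\mu{20N}.
\]
Write $x=(x^1,\dots,x^J)$ with $x^j\in\R^P$. Let $\psi$ be the indicator of the set
where each $x^j$ has nonnegative entries that sum to $\rho_j$. This set lies in the
open unit ball, and $x_0$ is any fixed point of it. For $b\in\{1,\dots,P\}^J$, write
$z_j=x^j_{b_j}$ and $z_0=1$. Let $\chi(t)=\int_{-\infty}^t\min(1,(s-1)_+)\,ds$, which
vanishes for $t\le1$ and has slope $1$ for $t\ge2$. Define
\begin{gather*}
 h(x)=\sum_{j=1}^J\rho_j\,\chi\Big(\frac{z_{j-1}/2-z_j}{\rho_j}\Big),\qquad
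 R(x)=10J\big(\sqrt{1+\|x\|^2}-2\big),\\
 f_b(x)=\mu\Big(R(x)+\chi\big(h(x)-R(x)\big)+\tfrac12\|x\|^2\Big).
\end{gather*}
The map $(u,v)\mapsto v+\chi(u-v)$ is convex and nondecreasing in each variable, so
$f_b$ is $\mu$-strongly convex. We have $0\le h\le1+J\|x\|$, $\|\nabla h\|\le J$ and
$\|\nabla R\|\le10J$. The gradients of $h$ and $R$ are $O(N)$-Lipschitz and
$O(J)$-Lipschitz. We may therefore take $L_1=O(\mu N)$, which gives $N_0=O(\sqrt N)$.

For $\|x\|>3$ we have $R\ge h$, so $f_b$ does not depend on $b$ there. For $\|x\|\le1$
we have $h-R\ge2$, so $f_b=\mu(h+\frac12\|x\|^2)$ up to a constant.

\paragraph{The parameters.} Let $x^*$ be the feasible point with $z_j=\rho_j$ for all
$j$. At $x^*$, every argument of $\chi$ in $h$ equals $3$. So $\nabla f_b(x^*)$ is at
most $\mu(-\frac12+\frac18)$ at each coordinate $(j,b_j)$, and it is zero elsewhere.
Thus $x^*$ is the minimizer, and every feasible $x$ satisfies
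\begin{equation}\label{eq:sharp}
 F(x)-F^*\ge H(x)\ge\frac\mu4\sum_j(\rho_j-z_j)=\frac\mu8\|x-x^*\|_1 .
\end{equation}
Let $t=c/\sqrt N$, so that $\mu/(8t)=2\sqrt{\log P}$. Since $\|x-x^*\|_1\le1$ on the
feasible set, Lemma~\ref{lem:tail} gives, for large $J$,
\[
 r(N)=\omega(N)\le\E\big(t\|Z\|_\infty-\mu/8\big)_+\le t\,p\,P^{-2}\le\mu J/P\le\eps/4 .
\]
Moreover, $\Delta=O(\mu J)$ and $\ts^2/(\mu\eps N)=20JP/\mu^2=\Theta(N^9)$. The four
conditions of the theorem follow.

\paragraph{What a query reveals.} Say that $x$ \emph{reaches level $j$} if
$\|x\|\le3$ and $|z_l|>\frac1{2N}$ for some $l\ge j$. Let $h^{(j)}$ and $f^{(j)}$ be
defined like $h$ and $f_b$, with $z_j,\dots,z_J$ replaced by $0$. They depend on $b$
only through $b_1,\dots,b_{j-1}$. We need two facts.
\begin{enumerate}
\item[(i)] If $x$ does not reach level $j$, then
 $\|\nabla f_b(x)-\nabla f^{(j)}(x)\|\le2\mu$.
\item[(ii)] If $j\ge2$ and $x$ does not reach level $j-1$, then
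 $\nabla f_b(x)=\nabla f^{(j)}(x)$.
\end{enumerate}
Both hold when $\|x\|>3$, so let $\|x\|\le3$. In case (i), the terms of index $l>j$ in
$h$ and $h^{(j)}$ vanish near $x$, because their arguments are at most $\frac34$. Only
the term of index $j$ differs, so $|h-h^{(j)}|\le\frac1{2N}$ and
$\|\nabla h-\nabla h^{(j)}\|\le\frac32$ at $x$. The gradients of $f_b$ and $f^{(j)}$
then differ by at most $\mu(\frac32+\frac{11J}{2N})\le2\mu$. In case (ii), the term of
index $j$ also vanishes near $x$ in both functions.

\paragraph{Each level takes $\Omega(N)$ calls.} Draw $b$ uniformly. Let
$\ell=\lfloor N/(10240c^2)\rfloor$, and consider an algorithm with $T$ calls, where
$T+1\le J\ell/2$. Treat its output as query $T+1$. Let $t_j$ be the index of the first
query that reaches level $j$, or $\infty$ if there is none, and let $t_0=1$. Then
$t_0\le t_1\le\dots\le t_J$. We claim that the event
\[
 E_j=\{t_j\le T+1\ \text{ and }\ t_j\le t_{j-1}+\ell\}
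\]
has probability at most $\frac14$.

Consider two modified experiments, with joint laws $\mathbb Q$ and $\mathbb P'$ for
$b$ and the transcript. Under $\mathbb Q$, all queries are answered using $f^{(j)}$.
Under $\mathbb P'$, query $k$ is answered using $f_b$ if
$t_{j-1}\le k<\min(t_j,t_{j-1}+\ell)$, and using $f^{(j)}$ otherwise. This rule depends
only on $b$ and on the first $k$ queries. By (ii), the true experiment and
$\mathbb P'$ can be coupled so that their queries agree up to and including index
$\min(t_j,t_{j-1}+\ell)$. Hence $\mathbb P(E_j)=\mathbb P'(E_j)$. By (i) and the chain
rule,
\[
 \mathrm{KL}(\mathbb P'\,\|\,\mathbb Q)\le2\ell\mu^2\le\tfrac1{20}\log P .
\]
Under $\mathbb Q$, the queries are independent of $b_j,\dots,b_J$. A point of norm at
most $3$ has at most $36N^2$ entries larger than $\frac1{2N}$ in absolute value. So
$\mathbb Q(E_j)\le36N^2(T+1)/P\le P^{-1/2}$ for large $J$. The data-processing
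inequality now gives
\[
 \mathbb P'(E_j)\le
 \frac{\mathrm{KL}(\mathbb P'\,\|\,\mathbb Q)+\log2}{\log(1/\mathbb Q(E_j))}\le\frac14 .
\]

\paragraph{Conclusion.} If $t_J\le T+1$, then at least $J/2$ of the events $E_j$
occur. By Markov's inequality, this has probability at most $\frac12$. Otherwise the
output is infeasible or has $z_J\le\rho_J/2$, and its gap is at least $\mu/(8N)$
by~\eqref{eq:sharp}. For some $b$, the expected gap is therefore at least
$\mu/(16N)>\eps$. Accuracy $\eps$ thus requires $T+1>J\ell/2=\Omega(JN)$. \qed

\end{document}
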